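# ALMOST EVERY LABELLED MEDIAN GRAPH IS CUBE-FREE: THE FREQUENCY OF UNIQUE-BAYES COUNTEREXAMPLES FOR THE STRUCTURED SVM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Take the shortest-path metric of a modular graph as the loss of the margin-rescaling structured SVM. A *witness* is a fully supported distribution with a single Bayes output, together with a minimiser of the surrogate risk whose score maximisers miss that output. Fei and Luo found one on the three-dimensional cube, which is a median graph. A recent paper of Korea Superintelligence Labs finds one on $K_{3,3}$ and counts the modular and the median graphs on at most eight vertices. We ask what proportion of each class carries a witness.

For labelled graphs on $n$ vertices with unit edge lengths, the two answers are opposite. All but an exponentially small proportion of modular graphs carry a witness, while for median graphs the proportion that do is $(\frac83+o(1))(\log n)^5/n$. The second answer comes from an asymptotic enumeration. There are $\big((1+o(1))\,n^2/(2e^2\log^2 n)\big)^n$ labelled median graphs, and almost every one is the simplex graph of a triangle-free graph on about $n/\log n$ vertices with about $2\log^2 n$ leaves attached.

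## 1. Introduction

1.1. **The surrogate and its witnesses.** Fix a metric $L$ on a finite output set $\mathcal Y$. For scores $v\in\mathbb R^{\mathcal Y}$ and a distribution $q$ on $\mathcal Y$, put

$$S_M(v,y)=\max_{y'}\{L(y,y')+v_{y'}-v_y\},\qquad R_q(v)=\sum_y q_yS_M(v,y),\qquad \ell_q(x)=\sum_y q_yL(x,y).$$

Let $V^*(q)$ be the set of minimisers of $R_q$, and let $B(q)$, the Bayes set, be the set of minimisers of $\ell_q$. Fisher consistency asks that $\arg\max v\subseteq B(q)$ whenever $v\in V^*(q)$. By a theorem of Nowak-Vila, Rudi and Bach [3], this forces $L$ to be *modular*: for any three outputs, some output lies metrically between each two of them. If that output is always unique, $L$ is *median*. A connected graph is called modular or median when its shortest-path metric is.

**Definition 1.1** ([2]). A modular graph *carries a witness* if, for its shortest-path metric, there are a fully supported $q$ with $|B(q)|=1$ and a $v\in V^*(q)$ with $\arg\max v\cap B(q)=\emptyset$.

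1.2. **The proportion in question.** The three-dimensional cube, from now on *the cube*, carries a witness [1, Theorem 5.3]. So does $K_{3,3}$ [2, Theorem 4.1]. The paper [2] goes on to a census. It decides eight of the sixteen modular graphs on six vertices and finds a witness on only one. Its Remark 7.1 counts the modular and median graphs up to eight vertices, where there are 156 and 69 isomorphism classes.

This invites a question about the census as a whole. As the number of outputs grows, is a witness the rule or the exception, and does the answer change if the graph is required to be median?

1.3. **Results.** All graphs have vertex set $[n]=\{1,\dots,n\}$ unless stated otherwise, and $\log$ is the natural logarithm. Among modular graphs a witness is the rule: the proportion carrying one is $1-e^{-\Omega(n)}$ (Theorem 3.1). Our main result is that among median graphs the proportion is

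$$\Big(\frac83+o(1)\Big)\frac{\log^5 n}{n}$$

(Corollary 6.3).

A median graph carries a witness exactly when it contains a cube (Proposition 3.2), so the task is to describe a random median graph. The *simplex graph* of a graph $\Gamma$ has the cliques of $\Gamma$, including the empty one, as its vertices. Two cliques are adjacent when they differ in one element. We show that the number of median graphs is

$$M_n=\Big((1+o(1))\,\frac{n^2}{2e^2\log^2 n}\Big)^n$$

(Theorem 4.3). Almost every one of them is obtained from the simplex graph of a triangle-free graph on $(1+o(1))n/\log n$ vertices by attaching $(2+o(1))\log^2n$ leaves (Theorem 6.2). Median graphs are the 1-skeleta of CAT(0) cube complexes [12], so almost every such complex on $n$ labelled vertices is two-dimensional.

The constant $\frac83$ has a simple reading. A random graph of the relevant density has about $\frac43\log^3n$ triangles. Each triangle creates a cube and uses up one more vertex, and a vertex costs a factor of about $2\log^2n/n$ in the count. Most of the proof goes into excluding all other shapes, such as several vertices of large degree.

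1.4. **What is not claimed.** We count labelled graphs with unit edge lengths. The counts in [2] are of isomorphism classes, and we prove nothing about proportions of those. Our estimates are asymptotic and give no information at small sizes: $\frac83\log^5n/n$ still exceeds 1 at $n=10^6$.

Carrying no witness is also weaker than Fisher consistency. Any modular graph with a vertex of degree at least three is inconsistent at some distribution without full support [1, Theorem 3.1].

1.5. **Related work.** The closest work on the counting side is by Imrich, Klavžar and Mulder [8], who relate median graphs to triangle-free graphs. Our lower bound counts the graphs of their construction, a special case of the simplex graphs of Bandelt and van de Vel [9]. What is new is that this construction, with leaves added, accounts for almost all median graphs. Small exact counts are recorded in [13]; we know of no earlier asymptotic enumeration or typical-structure theorem for the class.

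The model for a result of this kind is the theorem of Kleitman and Rothschild [10] that almost all posets have three levels. Comparing two counts by adding and deleting edges is a standard device. Much sharper estimates for sparse triangle-free graphs than those we need are in [11].

## 2. Preliminaries: tight pairs and event structures

This section collects known material. Taking $y$ as the competitor of $x$ and $x$ as the competitor of $y$ gives, for every $v$,

$$S_M(v,x)+S_M(v,y)\ge 2L(x,y). \tag{1}$$

This is the two-point case of the self-coupling duality used in [1, 2, 3]. Call $\{x,y\}$ *tight* for $v$ if equality holds.

**Lemma 2.1.** *For fixed $v$, the set of $q$ with $v\in V^*(q)$ is convex and contains the uniform distribution on every tight pair.*

*Proof.* The first claim holds because $R_q$ is linear in $q$. The second follows from (1). □

An *event structure* is a finite poset with a symmetric, irreflexive *conflict* relation $\#$ such that $c\mathbin{\#}f$ and $f\le g$ imply $c\mathbin{\#}g$. A *configuration* is a down-closed set of events containing no conflict. Join two configurations when they differ in one event, and root the resulting graph at $\emptyset$.

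**Theorem 2.2** ([4]; see also [5, Theorem 2.5])**.** *This graph is median, with distance $|x\triangle y|$. Every finite rooted median graph arises in this way, from an event structure that is recovered canonically from the rooted graph. Its events are the classes of edges generated by being opposite in a 4-cycle.*

Two events *cross* if they are incomparable and not in conflict. Equivalently, their edge classes meet on a 4-cycle, so the *crossing graph* $\Gamma$ does not depend on the root. Write $t$ for its number of vertices, $m$ for its number of edges, and $h$ for its number of cliques of size at least three.

The *base* of an event $f$ is the configuration $p(f)=\{c:c<f\}$. The event $f$ is *enabled* at a configuration $u$ if $f\notin u$ and $u+f$ is a configuration. We write $\max x$ for the set of maximal events of $x$.

**Lemma 2.3.** *Suppose there are $n$ configurations.*

(i) *The map $x\mapsto\max x$ is a bijection onto the cliques of $\Gamma$, so $n=1+t+m+h$. The lower neighbours of $x$ are the sets $x-f$ with $f\in\max x$, and there are at most $\log_2n$ of them.*

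(ii) *The median graph contains a cube if and only if $h\ge1$.*

(iii) *The structure is determined by $\Gamma$ and the cliques $\max p(f)$.*

(iv) *If $c<f$ and $g$ crosses $f$, then $g$ crosses $c$ or $c<g$.*

*Proof.* (i) A conflict below a clique would be inherited by the clique, so the down-closure of a clique is a configuration. This inverts the map. Subsets of cliques are cliques, so $2^{|\max x|}\le n$.

(ii) Three maximal events of a configuration span a cube. Conversely, a cube inside a hypercube is a face, and its top vertex has three lower neighbours.

(iii) These cliques list the covering relations. Incomparable events are in conflict exactly when they do not cross.

(iv) If $g\mathbin{\#}c$ then $g\mathbin{\#}f$, and if $g\le c$ then $g<f$. □

Give each event structure on the ground set $[t]$ the *weight* $1/t!$, and give a family the sum of the weights of its members. Count rooted graphs with both vertices and edge classes labelled in two ways. This shows that an isomorphism-closed family of structures with $n$ configurations and weight $w$ corresponds to exactly $n!\,w$ rooted median graphs on $[n]$.

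## 3. Where witnesses occur

**Theorem 3.1** (modular graphs)**.** *The proportion of modular graphs on $[n]$ that carry a witness is $1-e^{-\Omega(n)}$.*

*Proof.* Call a bipartite graph with ordered parts $A_0,A_1$ *good* if:

- both parts have at least three vertices;
- any three vertices in one part have a common neighbour;
- every vertex of $A_0$ has a non-neighbour in $A_1$.

Consider all pairs consisting of an ordered bipartition of $[n]$ and a set of edges across it. There are at least $2^{\lfloor n^2/4\rfloor}$ pairs, and at most $2^{n+2n^2/9}$ have a part smaller than $n/3$. Among the others, the proportion that are not good is at most $n^3(7/8)^{n/3}+n2^{-n/3}$.

A modular graph is connected, and it is bipartite because no vertex can be equidistant from the ends of an edge. It therefore arises from exactly two pairs. So it suffices to show that a good graph is modular and carries a witness.

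In a good graph, distances are 2 inside a part and 1 or 3 across. Three vertices of one part have a common neighbour, which lies between each two. For $x,x'$ in one part and $y$ in the other, take $y$ if it is adjacent to both, take its neighbour among $x,x'$ if it is adjacent to just one, and otherwise take a common neighbour of $x$ and $x'$. Hence the graph is modular.

Let $v=0$ on $A_0$ and $v=1$ on $A_1$. Then $S_M(v,\cdot)$ equals 4 on $A_0$ and 2 on $A_1$. All pairs inside $A_1$ are tight, as are all non-adjacent pairs across. These pairs form a connected spanning graph containing a triangle, so their incidence vectors span $\mathbb R^n$. The convex hull $P$ of their uniform distributions therefore has non-empty interior in the simplex.

The set $P$ contains the uniform distribution $q^0$ on three vertices of $A_1$. The risk $\ell_{q^0}$ is 1 at a common neighbour of these vertices and at least $4/3$ on $A_1$. Choose $q$ in the interior of $P$, close to $q^0$, and off the finitely many hyperplanes $\ell_q(x)=\ell_q(y)$ with $x\ne y$. Then $q$ is fully supported and has a single Bayes output, which lies in $A_0$. Lemma 2.1 gives $v\in V^*(q)$, and $\arg\max v=A_1$. □

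For median graphs we combine two known facts.

- *Pairing* ([6]; see also [7, §4]). In a cube-free median graph, every list of vertices of even length can be split into pairs so that some single vertex lies between the two members of every pair.
- *The cube witness* ([1, Theorem 5.3]). On the cube, let $v^0$ be 0 on even vertices and $-1$ on odd vertices. There is a distribution $q^0$ with $v^0\in V^*(q^0)$ whose single Bayes output is odd. The values $S_M(v^0,\cdot)$ are 2 on even vertices and 4 on odd ones.

**Proposition 3.2.** *A median graph carries a witness if and only if it contains a cube.*

*Proof.* Suppose there is no cube. For rational $q$, apply pairing to a list with empirical distribution $q$ and sum (1) over the pairs. This gives $R_q(v)\ge2\min\ell_q$ for every $v$, and by continuity the same holds for every $q$.

Now let $q$ be fully supported with $B(q)=\{y\}$, and let $v\in V^*(q)$. For small $\varepsilon>0$ write $q=(1-\varepsilon)q'+\varepsilon\mathbf 1_y$, where $q'$ is a distribution with $y\in B(q')$. The scores $-L(y,\cdot)$ have risk $2\ell_q(y)$ by the triangle inequality. Hence

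$$2\ell_q(y)\ge R_q(v)=(1-\varepsilon)R_{q'}(v)+\varepsilon S_M(v,y)\ge2\ell_q(y)+\varepsilon S_M(v,y).$$

So $S_M(v,y)\le0$, which forces $\arg\max v=\{y\}$. There is no witness.

Suppose instead that $Q$ is a cube in the graph. By Theorem 2.2 the graph is isometric in a hypercube, of which $Q$ is a face. Let $\gamma x$ be the projection of $x$ onto $Q$ and put $r(x)=L(x,\gamma x)$. Then $L(x,y)=r(x)+L(\gamma x,y)$ for $y\in Q$.

Define $v_x=v^0_{\gamma x}-r(x)$. We have $L(x,y)+v_y\le r(x)+L(\gamma x,\gamma y)+v^0_{\gamma y}$, with equality for $y\in Q$. Therefore

$$S_M(v,x)=2r(x)+S_M(v^0,\gamma x),$$

where the last term is computed inside $Q$. It follows that each $x$ forms a tight pair with the vertex of $Q$ opposite to $\gamma x$. Also $v$ is optimal for $q^0$ extended by zero, since extra competitors cannot lower the risk of any score vector.

Finally $\ell_{q^0}(x)=r(x)+\ell_{q^0}(\gamma x)$, so the Bayes output is still the same single odd vertex. Mix into $q^0$ a small positive amount of each tight pair. By Lemma 2.1 the result is a witness, because $\arg\max v$ is the even class of $Q$. □

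## 4. The number of median graphs, and one dominant vertex

From now on $n$ is large, and

$$\lambda=\log n,\qquad \theta=\lceil n^{1/100}\rceil,\qquad \beta=\frac{n}{2e\lambda^2},\qquad W=\frac{M_n}{n!}.$$

For an integer $s$ put $N=\binom s2$ and $F(s)=\binom{N}{n-1-s}/s!$.

**Lemma 4.1** (sparse graphs)**.** *Let $n/(2\lambda)\le s\le2n/\lambda$ and $i\le n$. Among the graphs on $[s]$ with $i$ edges, the proportion with a vertex of degree at least $\theta/2$ is at most $e^{-\theta}$. The proportion that are triangle-free is at least $e^{-O(\lambda^3)}$.*

*Proof.* With $d=\lceil\theta/2\rceil$, the first proportion is at most $s\binom sd(n/N)^d\le s\,(O(\lambda)/d)^d\le e^{-\theta}$.

For the second, choose edges independently with probability $\pi=2n/N$. By Harris's inequality the graph is triangle-free with probability at least $(1-\pi^3)^{s^3}=e^{-O(\lambda^3)}$. By Chernoff's bound it has fewer than $n$ edges with probability at most $e^{-n/4}$. The claim follows because the triangle-free proportion is non-increasing in the number of edges. □

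A triangle-free graph on $[s]$ with $n-1-s$ edges is the crossing graph of a trivially ordered structure with $n$ configurations. A graph has only $n$ possible roots, so for $s$ as in Lemma 4.1,

$$W\ge e^{-O(\lambda^3)}F(s). \tag{2}$$

At $s=\lfloor n/\lambda\rfloor$, Stirling's formula gives $s!=e^{n+o(n)}$ and $\binom N{n-1-s}=(e^2\beta)^{n-s}e^{o(n)}=\beta^ne^{n+o(n)}$. Thus

$$W\ge\beta^ne^{-o(n)}. \tag{3}$$

For the upper bound fix $0<\varepsilon\le1/8$. A *hub* is a configuration at which at least $n^{1-\varepsilon}$ events are enabled. By Lemma 2.3(i) the median graph has at most $n\log_2n$ edges, so there are at most $n^\varepsilon\log_2n$ hubs. If $fg$ is an edge of $\Gamma$, both ends are enabled at $p(f)\cup p(g)$. Call the edge *rich* if this configuration is a hub, and *poor* otherwise.

**Lemma 4.2** (almost all edges are rich)**.** *Let $\rho=n/\sqrt\lambda$. The structures with $n$ configurations that have $t+h>\rho$, or more than $\rho$ poor edges, have total weight at most $e^{-n}\beta^n$.*

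*Proof.* Since $\beta^n=n^ne^{-O(n\log\lambda)}$, a bound of $n^ne^{-\Omega(n\sqrt\lambda)}$ suffices. By Lemma 2.3(iii), the weight for given $t$ and $h$ is at most

$$\frac{n^{2m}}{m!}\cdot\frac{n^t}{t!}\le e^{2n}n^{m}\le e^{2n}n^{n-t-h}.$$

This disposes of $t+h>\rho$.

Next we encode a rooted median graph on $[n]$ with exactly $k$ poor edges. Sort its vertices into four kinds: the root, the vertices with one lower neighbour, the vertices $x$ for which $\max x$ is a poor edge, and the rest. For each non-root vertex $x$ record one lower neighbour $y$. These data take at most $4^nn^n$ values and determine all distances from the root.

Name each event $f$ by the label of the vertex $p(f)+f$, and recover the configurations in order of distance from the root. If $x$ has one lower neighbour, it is $y$ together with the event named $x$. Otherwise $x=y\cup y'$ for a second lower neighbour $y'$, which we record in at most $n$ ways.

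When $\max x$ is a poor edge, $y'$ is an upper neighbour of a lower neighbour of $y$ that is not a hub. These vertices have already been decoded, so there are at most $n^{1-\varepsilon}\log_2n$ possibilities for $y'$.

The configurations determine the graph. Dividing the number of codes by $n!$ bounds the weight by $(4e)^nn^n(n^{-\varepsilon}\log_2n)^k$, which disposes of $k>\rho$. □

In a rooted graph, let $s$ be the degree of the root. This is the number of minimal events.

**Theorem 4.3** (enumeration)**.** *The number of median graphs on $[n]$ is $M_n=\big((1+o(1))\,n^2/(2e^2\log^2n)\big)^n$. For each fixed $\delta>0$, all but a proportion $e^{-\Omega(n)}$ of them can be rooted so that*

$$(1-\delta)\frac n\lambda\le s\le t\le(1+\delta)\frac n\lambda\quad\text{and all degrees in $\Gamma$ are at most }\delta\frac n\lambda. \tag{4}$$

*Proof.* By Lemma 4.2 and (3), we may restrict to structures with $t+h\le\rho$ and at most $\rho$ poor edges.

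*Classifying the events.* Let $\mathcal K$ consist of the hubs and their lower neighbours. Let $Z$ consist of the maximal events of the members of $\mathcal K$, together with one event of largest degree in $\Gamma$. Both sets have size at most $n^{2\varepsilon}$.

Let $E_0$ consist of $Z$ and the events enabled at no hub. Put each remaining event in $E_1$, $E_2$ or $E_3$ according as it has no neighbour, one neighbour, or at least two neighbours in $Z$. Write $t_i=|E_i|$. We make two observations.

(a) *If $f\in E_1\cup E_2$, then $p(f)\in\mathcal K$.* Let $f$ be enabled at a hub $u$. Then $p(f)\subseteq u$, and every event of $u\setminus p(f)$ crosses $f$. Suppose this set has at least two elements. Choose $c$ maximal in it, and $c'$ maximal in what remains. Then $c\in\max u$ and $c'\in\max(u-c)$, so both lie in $Z$, a contradiction. Hence $p(f)$ is $u$ or a lower neighbour of $u$.

(b) *Crossing events $f,g\in E_1$ have the same base.* Otherwise, after exchanging $f$ and $g$ if necessary, some $c\in\max p(f)$ lies outside $p(g)$. By (a), $c\in Z$. By Lemma 2.3(iv), $g$ crosses $c$, contradicting $g\in E_1$.

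Let $s^*$ be the largest number of events of $E_1$ with a common base, and set

$$(\alpha,\tau,\kappa,\sigma,\eta)=\frac\lambda n\,(t_0,\ t_1,\ t_2+t_3,\ s^*,\ h),\qquad \psi=\sigma\tau+2\tau\kappa+\kappa^2+\varepsilon.$$

A rich edge either meets $Z$ or lies inside $E_1\cup E_2\cup E_3$. By (b), the number of pairs available to rich edges is at most

$$n^{1+2\varepsilon}+\tfrac12s^*t_1+t_1(t_2+t_3)+\tfrac12(t_2+t_3)^2\le\frac{\psi n^2}{2\lambda^2}.$$

*Encoding the structure.* Fix the integer parameters above and the numbers $a,b$ below; there are only polynomially many choices. We use that $1/i!\le n^{-i}e^{o(n)}$ uniformly for $i\le\rho$. Record the following in turn.

1. The partition of the events and the set $Z$. There are $e^{o(n)}$ choices.
2. After numbering $\mathcal K$, the number of the base of each event in $E_1\cup E_2$. Also one edge to $Z$ from each event in $E_2$, and two from each event in $E_3$. There are at most $n^{4\varepsilon(t_1+t_2+t_3)}$ choices.
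3. The $a\le\rho$ poor edges not yet recorded. There are at most $n^{2a}/a!\le n^ae^{o(n)}$ choices.
4. The $b$ rich edges not yet recorded. The available pairs are known from steps 1 and 2. Since $0\le n-b=O(\rho)$ and $\psi\ge\varepsilon$, the number of choices is at most
$$\frac1{b!}\Big(\frac{\psi n^2}{2\lambda^2}\Big)^b\le n^be^n\Big(\frac{\psi}{2\lambda^2}\Big)^b\le n^b\Big(\frac{e\psi}{2\lambda^2}\Big)^ne^{o(n)}.$$
5. The members of $\mathcal K$ and the bases of the events in $E_0\cup E_3$, each given as one of the $n$ cliques of the now known graph $\Gamma$. There are at most $n^{t_0+t_3}e^{o(n)}$ choices.

By Lemma 2.3(iii) this determines the structure. Multiply the bounds, divide by $t!$, and use $a+b=n-1-t-h-t_2-2t_3$. The weight is at most $\beta^n\exp(n\Phi_\varepsilon+o(n))$, where

$$\Phi_\varepsilon=2+\log\psi-(2-4\varepsilon)(\tau+\kappa)-\kappa-\alpha-\eta.$$

*Maximising.* The five variables are non-negative and $\sigma\le\tau$. Hence

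$$\Phi_0\le2+2\log(\tau+\kappa)-2(\tau+\kappa)-\kappa-\alpha-\eta\le0,$$

and $\Phi_0=0$ only at the point $\sigma=\tau=1$, $\alpha=\kappa=\eta=0$. The function $e^{\Phi_\varepsilon}$ is jointly continuous and vanishes at infinity uniformly in $\varepsilon\in[0,1/8]$. So it converges uniformly to $e^{\Phi_0}$ as $\varepsilon\to0$.

This gives $W\le\beta^ne^{o(n)}$, which with (3) proves the formula for $M_n$. It also lets us fix $\varepsilon$ so that $\Phi_\varepsilon$ is bounded above by a negative constant whenever some variable is more than $\delta/3$ from its optimal value. By (3), those structures have weight $e^{-\Omega(n)}W$.

In any other structure, move the root to the common base of the $s^*$ events. Then $s\ge s^*$, and the bounds on $s$ and $t$ follow. The event of largest degree that we placed in $Z$ has no neighbour in $E_1$, so every degree in $\Gamma$ is at most $t_0+t_2+t_3\le\delta n/\lambda$. □

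## 5. Away from the dominant vertex, only leaves survive

Fix $0<\delta\le10^{-3}$ and put $\zeta=3\lambda^2/n$. Let $S$ be the set of minimal events and $J$ the set of other events. Write $j=|J|$ and $\Gamma_0=\Gamma[S]$. Lemma 2.3(iv) gives:

$$\text{if $c\in S$ and $c<f$, then every neighbour of $f$ in $S$ is a neighbour of $c$.} \tag{5}$$

Call a structure with at most $n$ configurations *tame* if $|s\lambda/n-1|\le\delta$ and each of $j$, $h$ and the maximum degree of $\Gamma_0$ is at most $\theta$. By (5), all degrees in $\Gamma$ are then at most $2\theta$.

**Lemma 5.1** (tameness)**.** *All but a proportion $O(e^{-\theta/2})$ of the median graphs on $[n]$ have a tame rooting.*

*Proof.* By Theorem 4.3 it suffices to bound the weight of the structures that satisfy (4) but are not tame. Fix $s$, $j$, $h$ and the number $m_1$ of edges of $\Gamma$ meeting $J$. Note that $j\le2\delta n/\lambda$. Choosing $S\subseteq[t]$ turns the factor $1/t!$ into $1/(s!\,j!)$.

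The graph $\Gamma_0$ has $n-1-s-(j+m_1+h)$ edges. Since $\binom N{i-1}\le\zeta\binom Ni$ for $i\le n$, it can be chosen in at most $s!\,F(s)\,\zeta^{j+m_1+h}$ ways.

Given $\Gamma_0$, let $X$ range over the sets contained in the neighbourhood of some vertex of $\Gamma_0$. By (4),

$$\sum_X\zeta^{|X|}\le1+\sum_{c\in S}\big((1+\zeta)^{\deg c}-1\big)\le1+\sum_{c\in S}\zeta\deg c\cdot e^{\zeta\deg c}\le1+2n\zeta\,n^{3\delta}.$$

The corresponding sum over edge sets inside $J$ is at most $(1+\zeta)^{j^2/2}\le n^{3\delta j}$. By (5), the $m_1$ edges can therefore be chosen in at most $\zeta^{-m_1}\big((1+2n\zeta n^{3\delta})n^{3\delta}\big)^j$ ways. The bases can be chosen in at most $n^j$ ways. So the weight is at most

$$F(s)\,\zeta^h\,\frac{\Lambda^j}{j!},\qquad\text{where }\Lambda=n^{7\delta}=o(\theta).$$

If $j>\theta$ or $h>\theta$, this is at most $e^{\Lambda-\theta}F(s)$. If $\Gamma_0$ has a degree above $\theta$, Lemma 4.1 saves a factor $e^{-\theta}$ in the choice of $\Gamma_0$ and gives the same bound. Sum over at most $n^4$ parameter values and apply (2). □

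A tame rooting is unique. More generally, suppose $|s\lambda/n-1|\le\delta$, $j\le\theta$, and all degrees in $\Gamma_0$ are at most $5\theta$. A non-empty configuration contains some $c\in S$, and each minimal event enabled there crosses $c$. The degree of that configuration is thus at most $6\theta+\log_2n<s$. So the root is the only vertex of maximum degree, and counting such structures counts unrooted graphs.

Let $n!\,W_{\mathrm c}$ be the number of median graphs on $[n]$ containing a cube.

**Lemma 5.2** (the cost of a vertex)**.** *Let $1\le r\le4\theta$. The tame structures with $n-r$ configurations have weight at most $\zeta^rW$. Those among them with $h\ge1$ have weight at most $\zeta^rW_{\mathrm c}$.*

*Proof.* Choose two minimal events at distance at least three in $\Gamma$, allowing infinite distance, and remove the conflict between them. As they are minimal, the result is an event structure. Its crossing graph has one new edge and no new triangle, so it has one more configuration.

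Do this $r$ times. Degrees in $\Gamma$ stay at most $6\theta$, so each step offers at least $N-s(6\theta)^2\ge n/\zeta$ choices. Each final structure can be unwound in at most $n^r$ ways. It has $n$ configurations, has the same $t$ and $h$ as the initial structure, and is rooted at its only vertex of maximum degree. Double counting gives both bounds. □

Call a structure *plain* if every $f\in J$ is isolated in $\Gamma$ and has $p(f)\subseteq S$. Equivalently, its median graph is the simplex graph of $\Gamma_0$ with $j$ leaves attached at non-root vertices.

**Lemma 5.3** (plainness)**.** *The tame structures with $n$ configurations that are not plain have weight $O(n^{-0.9})W$. Those among them with $h\ge1$ have weight $O(n^{-0.9})W_{\mathrm c}+O(n^{-1.9})W$.*

*Proof.* If an event of $J$ violates plainness, so does every event above it. Choose a maximal event $f$ that violates it, and let $d$ be its degree in $\Gamma$. Deleting $f$ leaves a tame structure with $n-r$ configurations, where $r$ is the number of cliques containing $f$. Here $d+1\le r\le1+2\theta+h\le4\theta$.

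To restore $f$ we give its label, its base and its neighbours. The $t$ choices of label account for the change from $1/t!$ to $1/(t-1)!$. There are at most $n$ choices of base. By (5), there are then at most $(2\theta)^d$ choices of neighbours.

If $d=0$, the base contains an event of $J$, and hence so does its set of maximal events. At most $j+2\theta j+h\le3\theta^2$ cliques meet $J$, so in this case there are at most $3\theta^2$ choices of base.

By Lemma 5.2 the total weight is at most

$$\Big(3\theta^2\sum_{r\ge1}\zeta^r+n\sum_{d\ge1}(2\theta)^d\sum_{r>d}\zeta^r\Big)W=O(\theta^2\zeta+n\theta\zeta^2)W=O(n^{-0.9})W.$$

The terms with $d\ge2$ contribute $O(n\theta^2\zeta^3)W=O(n^{-1.9})W$. If $d\le1$, then $f$ lies in no triangle and deleting it preserves $h$. For structures with $h\ge1$, these terms may therefore use $W_{\mathrm c}$ in place of $W$. □

## 6. Almost every median graph is cube-free

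It remains to count plain structures. Fix $s$ and $j$ in the tame range, and put $\mu=n-1-s-j$ and $\xi=2n/s^2$. All estimates below are uniform in $s$ and $j$.

Let $T_s(i)$ be the number of triangle-free graphs on $[s]$ with $i$ edges. For $h\le\theta$, let $C_h$ be the number of graphs on $[s]$ with $\mu-h$ edges, exactly $h$ cliques of size at least three, and maximum degree at most $\theta$. Each leaf may be attached at any of the $n-1-j$ non-empty cliques. So the plain tame structures with $n$ configurations and parameters $s,j,h$ have weight

$$\frac{(n-1-j)^j}{s!\,j!}\,C_h. \tag{6}$$

**Lemma 6.1** (triangles)**.** *For $\mu-4\theta\le i\le\mu$ we have $T_s(i-1)=(1+o(1))\,\xi\,T_s(i)$. Moreover*

$$C_0=(1-o(1))T_s(\mu),\qquad C_1=(1+o(1))\frac{8n^4}{3s^5}\,C_0,\qquad\sum_{2\le h\le\theta}C_h=O(n^{-1.9})\,C_0.$$

*Proof.* By the two parts of Lemma 4.1, all but a proportion $o(1)$ of the triangle-free graphs in question have maximum degree below $\theta/2$. This gives the estimate for $C_0$. In each such graph, all but a proportion $o(1)$ of the pairs of vertices are at distance at least three.

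A triangle-free graph with $i$ edges, one of them marked, is the same as a triangle-free graph with $i-1$ edges and a marked pair at distance at least three. Hence $i\,T_s(i)=(1-o(1))N\,T_s(i-1)$, which is the first claim. In particular $T_s(\mu-r)\le\zeta^rT_s(\mu)$ for $r\le4\theta$.

Likewise, a graph with $\mu-1$ edges and exactly one triangle is the same as a triangle-free graph with $\mu-4$ edges and a marked triple at pairwise distance at least three. Hence

$$C_1=(1-o(1))\binom s3T_s(\mu-4)=(1+o(1))\frac{s^3\xi^4}6\,C_0=(1+o(1))\frac{8n^4}{3s^5}\,C_0.$$

Now let $2\le h\le\theta$, so that there are at least two triangles. Select triangles one at a time, each with an edge not covered before, until every edge lying in a triangle is covered. At least two are selected. Deleting the covered edges leaves a triangle-free graph with $\mu-r$ edges, where $r\le4\theta$ is $h$ plus the number of deleted edges.

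A selected triangle that is edge-disjoint from the earlier ones has at most $s^3$ possible positions and contributes at least 4 to $r$. Any other has at most $3\theta s$ positions and contributes at least 2. Therefore

$$\sum_{2\le h\le\theta}C_h\le2\,T_s(\mu)\sum_{k\ge2}\big(s^3\zeta^4+3\theta s\zeta^2\big)^k=O(n^{-1.9})\,C_0.\qquad\square$$

**Theorem 6.2** (the typical median graph)**.** *Let $G$ be a uniformly random median graph on $[n]$.*

(i) *With probability tending to one, $G$ is obtained from the simplex graph of a triangle-free graph on $(1+o(1))n/\log n$ vertices by attaching $(2+o(1))\log^2n$ leaves.*

(ii) *The probability that $G$ contains a cube is $(\frac83+o(1))\log^5n/n$.*

*Proof.* Let $W_0$ be the weight of the plain tame structures with $n$ configurations and $h=0$. Lemmas 5.1, 5.3 and 6.1 give $W_0=(1-o(1))W$. By (6),

$$M_n=(1+o(1))\,n!\sum_{|s\lambda/n-1|\le\delta}\ \sum_{j\le\theta}\frac{(n-1-j)^j}{s!\,j!}\,T_s(n-1-s-j). \tag{7}$$

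For fixed $s$, Lemma 6.1 shows that the ratio of the term at $j+1$ to the term at $j$ is $(1+o(1))\,n\xi/(j+1)$. The terms therefore grow geometrically up to $(1-\delta)n\xi$ and decay geometrically beyond $(1+\delta)n\xi$. Since $n\xi=(2+O(\delta))\lambda^2\to\infty$, all but a proportion $o(1)$ of the sum has $|j-n\xi|\le2\delta n\xi$. As $\delta$ is arbitrarily small, this proves (i).

For (ii), Lemma 2.3(ii) says that a cube is present exactly when $h\ge1$. The plain tame structures with $h=1$ have weight $(\frac83+O(\delta)+o(1))\lambda^5W_0/n$, by (6) and Lemma 6.1. All other cases are bounded by Lemmas 5.1, 5.3 and 6.1. Thus

$$W_{\mathrm c}=\Big(\frac83+O(\delta)+o(1)\Big)\frac{\lambda^5}n\,W_0+O(n^{-1.9})W+O(n^{-0.9})W_{\mathrm c}.$$

Move the last term to the left, divide by $\lambda^5W/n$, and let first $n\to\infty$ and then $\delta\to0$. □

**Corollary 6.3** (median graphs)**.** *The proportion of median graphs on $[n]$ that carry a witness is $(\frac83+o(1))\log^5n/n$.*

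*Proof.* Combine Theorem 6.2(ii) with Proposition 3.2. □

## 7. What remains

7.1. **Isomorphism classes.** Counting labelled graphs weights each isomorphism class by the reciprocal of its number of automorphisms. To carry Theorem 6.2 over to the sequence in [2, Remark 7.1], one would have to control the highly symmetric median graphs. We have not done so.

7.2. **Sparse modular graphs.** Theorem 3.1 is driven by dense graphs, while a typical median graph has $(2+o(1))n$ edges by Theorem 6.2. We do not know the proportion of modular graphs with $O(n)$ edges that carry a witness.

## 8. Verification

No proof here is machine-checked, and none depends on a computation. Four inputs are quoted without proof:

- the representation by event structures (Theorem 2.2);
- the pairing theorem for cube-free median graphs;
- the cube witness of [1];
- the inequalities of Harris and Chernoff [14].

The second and third are used only in Proposition 3.2. Theorems 4.3 and 6.2 are independent of any fact about the surrogate.

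## References

[1] J. Fei and J. Luo, *Common Geodesics Do Not Guarantee Fisher Consistency of the Structured SVM: Minimal Counterexamples and a Tree-Metric Classification*, arXiv:2608.27203 (2026). Cited for the cube witness and the tripod obstruction.

[2] Korea Superintelligence Labs, *Six outputs suffice: unique-Bayes counterexamples to Fisher consistency of the structured-SVM surrogate on modular metrics*, preprint (2026). The origin of Definition 1.1 and of the census behind our question.

[3] A. Nowak-Vila, A. Rudi and F. Bach, *On the consistency of max-margin losses*, AISTATS 2022, PMLR **151**, 4612–4633.

[4] J.-P. Barthélemy and J. Constantin, *Median graphs, parallelism and posets*, Discrete Mathematics **111** (1993), 49–63.

[5] F. Ardila, M. Owen and S. Sullivant, *Geodesics in CAT(0) cubical complexes*, Advances in Applied Mathematics **48** (2012), 142–163; arXiv:1101.2428. Event structures appear there as posets with inconsistent pairs.

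[6] F. R. McMorris, H. M. Mulder and F. S. Roberts, *The median procedure on median graphs*, Discrete Applied Mathematics **84** (1998), 165–181.

[7] L. Bénéteau, J. Chalopin, V. Chepoi and Y. Vaxès, *ABC(T)-graphs: an axiomatic characterization of the median procedure in graphs with connected and $G^2$-connected medians*, arXiv:2206.03587. Cited for its account of the pairing property.

[8] W. Imrich, S. Klavžar and H. M. Mulder, *Median graphs and triangle-free graphs*, SIAM Journal on Discrete Mathematics **12** (1999), 111–118.

[9] H.-J. Bandelt and M. van de Vel, *Embedding topological median algebras in products of dendrons*, Proceedings of the London Mathematical Society (3) **58** (1989), 439–453.

[10] D. J. Kleitman and B. L. Rothschild, *Asymptotic enumeration of partial orders on a finite set*, Transactions of the American Mathematical Society **205** (1975), 205–220.

[11] N. C. Wormald, *The perturbation method and triangle-free random graphs*, Random Structures & Algorithms **9** (1996), 253–269.

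[12] V. Chepoi, *Graphs of some CAT(0) complexes*, Advances in Applied Mathematics **24** (2000), 125–179.

[13] The On-Line Encyclopedia of Integer Sequences, sequence `A292623`.

[14] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs*, Wiley, 2000.
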